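# Differentially Private Random-Effects ANOVA for General Public Designs, Optimal up to Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Analysis of variance (ANOVA) is applied to crossed, nested, unbalanced and kinship designs, but private ANOVA has mostly been studied in the one-way layout. We study the Gaussian random-effects model with a public design, private responses, and a general covariance matrix for the effects. We show that one number $D_\varepsilon$, the value of an explicit convex program, governs private detection. For every design, an $\varepsilon$-differentially private test of level $\alpha$ has power at most $\alpha+\sqrt{D_\varepsilon}+D_\varepsilon$. Conversely, a private test reaches any prescribed power once $D_\varepsilon$ exceeds a constant, with no logarithmic loss.

The converse has three assumptions. The effects at the detection threshold have variance at most that of the errors. A fixed fraction of the degrees of freedom is left for error. The nuisance means can be removed by local contrasts, as holds for a grand mean or any single blocking factor. The test needs neither the nuisance means nor the error variance, and its $p$-values are exactly uniform under the null. We do not give a polynomial-time implementation.

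## 1 Introduction

Many studies begin by asking whether a set of explanatory factors has any bearing on an outcome. A geneticist may want to know whether blood pressure depends on a panel of genes, after allowing for differences between the clinics that recruited the subjects. With one gene and one clinic this is a one-way ANOVA. With many genes the groups overlap, their sizes differ, and some subjects resemble each other far more than others do. A standard model treats the genetic effects as Gaussian, with a covariance matrix determined by the design, and tests whether their variance is zero.

Without privacy, the difficulty of this test is determined by the eigenvalues of the covariance matrix. Privacy changes the problem, because it protects individual coordinates and is not invariant under rotations. Swanberg et al. [1] found experimentally that the sums of squares in a private one-way ANOVA should be replaced by sums of absolute values. This raises three questions. How powerful can a private ANOVA be? What replaces the sum of squares when the data do not split into groups? Can a test of optimal power be scale-free, as the classical $F$ test is?

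We answer these questions up to constant factors for Gaussian random effects and a public design, under the assumptions listed in the abstract. The answer comes from asking how far each response must be moved to make the data look like noise. A move of root mean square size $t$ is charged $t^2$ if $t\le\varepsilon$, and about $\varepsilon t$ otherwise. The effect is privately detectable when the least total charge is large, and undetectable when it is small. Squares and absolute values therefore both appear in the answer, and the choice between them is made separately for each individual.

### 1.1 Contributions and organization

Section 2 gives the model and reviews earlier work. Section 3 defines $D_\varepsilon$, states the main theorem, and proves the bound on all private tests. That bound needs no assumption on the design.

Section 4 constructs the matching test. We sort individuals by how well the others predict them, divide them into classes, and clamp a likelihood ratio within each class. We then remove the dependence on the unknown means, effect size and error variance.

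Section 5 derives the smallest detectable effect, gives a closed form for balanced designs, and discusses limitations. Two supporting calculations are in the appendices.

## 2 Background

### 2.1 Random-effects ANOVA

The database is a vector of $N$ responses,
$$
y=m+\sigma(\theta b+z),\qquad z\sim\mathcal N(0,I),\quad b\sim\mathcal N(0,\Sigma_0),
$$
with $b$ and $z$ independent. The *design* consists of a subspace $V\subseteq\mathbb R^N$ and a positive semidefinite matrix $\Sigma_0$, both public. The mean $m\in V$ and the scale $\sigma>0$ are unknown and unbounded. We test
$$
H_0:\theta=0\qquad\text{against}\qquad H_A:\theta\ge1 .
$$
Thus $\Sigma_0$ describes the smallest effect of interest. A test has level $\alpha$ if it rejects with probability at most $\alpha$ throughout $H_0$. Its power is the infimum of its rejection probability over all $m$, $\sigma$ and $\theta\ge1$.

Let $\Pi$ be the orthogonal projection onto $V^\perp$, and put
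$$
\Sigma=\Pi\Sigma_0\Pi,\qquad W=V+\operatorname{range}\Sigma .
$$
There are $N-\dim W$ degrees of freedom for error.

**Definition 1 (Local contrasts).** The space $V$ has *$r$-local contrasts* if there is a random matrix $U$ with $N$ columns, taking finitely many values, whose rows are orthonormal with disjoint supports of size at most $r$, and for which $\mathbb E\,U^\top U=\Pi/r$.

Such a matrix satisfies $Uv=0$ for $v\in V$, since $\mathbb E\|Uv\|^2=0$. Three examples follow.

- **No nuisance mean ($r=1$).** Take $U=I$.
- **A grand mean, or one blocking factor with any number and sizes of blocks ($r=2$).** In a block of size $n$, draw a uniformly random maximum matching. If $n$ is even, discard it with probability $1/n$. Each pair $\{i,j\}$ then appears with probability $1/n$ and contributes the row $(e_i-e_j)/\sqrt2$. On the block, $\mathbb E\,U^\top U=\frac12(I-\mathbf 1\mathbf 1^\top/n)$.
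- **Row and column effects on a complete grid with one response per cell ($r=4$).** Take the Kronecker product of two independent matrices of the previous kind.

### 2.2 Differential privacy

Two databases are *neighbors* if they differ in one response. A randomized algorithm is *$\varepsilon$-differentially private* if passing to a neighbor multiplies the probability of any set of outputs by at most $e^\varepsilon$.

A function has *sensitivity $\mu_i$ in coordinate $i$* if changing that coordinate changes its value by at most $\mu_i$. If all its sensitivities are at most $s$, adding Laplace noise $\mathsf{Lap}(s/\varepsilon)$ makes it $\varepsilon$-differentially private. Post-processing preserves this guarantee [2].

If $\phi(y)$ is the rejection probability of a private test, then $\phi$ has sensitivity at most $1-e^{-\varepsilon}\le\varepsilon$.

### 2.3 Related work

Optimal private tests are known in several problems with independent, identically distributed records. Awan and Slavković [3] found uniformly most powerful tests for binomial data. Canonne et al. [4] showed that a clamped likelihood ratio, of the kind introduced by Huber [5], is optimal up to constants for two simple hypotheses. Jacobsen et al. [6] obtained the optimal growth rate of private e-values with a mass-preserving clamp, which we also use.

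For composite alternatives, Acharya et al. [7] treat discrete distributions and Kim [8] treats smooth densities. Narayanan [9], improving on [10], determined the sample complexity of Gaussian mean testing up to polylogarithmic factors.

The closest optimality result is due to Hung [11]. It gives detection rates in regression, up to polylogarithmic factors, for independent, well-conditioned, sub-Gaussian covariates. That work protects the covariates and treats worst-case fixed signals, so our result does not contain it. Our result gives a separate answer for each fixed design, allows arbitrarily unequal leverages, and loses no logarithm.

Several of our tools have earlier sources. The upper bound on power uses Marton's sequential argument [12]; related couplings appear in [7, 8, 11]. Repairing a function one coordinate at a time comes from property testing, where Jha and Raskhodnikova [13] applied it to the Lipschitz property. Lemma 2 below was suggested by Ferreira Pinto's directed Poincaré inequality [14], whose proof also combines order-preserving repairs with an additive cost. Our residual statistic is of the type used in S-estimation [15].

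### 2.4 Prior work on private ANOVA

Campbell et al. [16] add noise to the two sums of squares of a one-way ANOVA. Swanberg et al. [1] use absolute deviations instead, which greatly increases power in their experiments. Their statistic is not scale-free, so they simulate its reference distribution at an estimated variance. Couch et al. [17] improve power further by using ranks. Alabi and Vadhan [18] give private $F$ tests for linear regression. None of these papers determines the best power available to a private test in a given design.

## 3 A Private Measure of Effect Size

### 3.1 The main theorem

Let $\rho$ be the Huber function
$$
\rho(t)=\begin{cases}t^2,&0\le t\le\varepsilon,\\ 2\varepsilon t-\varepsilon^2,&t>\varepsilon .\end{cases}
$$
It is convex and increasing, and it satisfies
$$
\min(t^2,\varepsilon t)\le\rho(t)\le\min(t^2,2\varepsilon t),\qquad \rho(ct)\le c^2\rho(t)\quad(c\ge1).
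$$
The function $x\mapsto\rho(\sqrt x)$ is concave, with derivative $\min(1,\varepsilon/\sqrt x)$.

**Definition 2 (Private effect size).** For a positive semidefinite matrix $\Sigma$, let
$$
D_\varepsilon(\Sigma)=\min_{\|O\|_{\rm op}\le1}\ \sum_i\rho\Big(\big\|\operatorname{row}_i\big((I+\Sigma)^{1/2}-O\big)\big\|_2\Big).
$$

This is a convex program. Its value is unchanged if $(I+\Sigma)^{1/2}$ is replaced by any rectangular $Y$ with $YY^\top=I+\Sigma$, with $O$ of the same shape as $Y$. Indeed, $Y=(I+\Sigma)^{1/2}E$ with $EE^\top=I$. Right multiplication by $E$ or $E^\top$ carries one problem to the other without increasing row norms or operator norms.

**Theorem 1 (Private detection).** *Let $\varepsilon>0$, let $\alpha,\beta\in(0,1)$, and write $D=D_\varepsilon(\Sigma)$.*

*(a) For every design, every $\varepsilon$-differentially private test of level $\alpha$ has power at most $\alpha+\sqrt D+D$.*

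*(b) Suppose that $V$ has $r$-local contrasts, that $\Sigma_{ii}\le1$ for all $i$, and that $\dim W\le(1-\kappa)N$ for some $\kappa>0$. There is a constant $C=C(\alpha,\beta,r,\kappa)$ such that, if $D\ge C$, Algorithm 1 is $\varepsilon$-differentially private and has power at least $1-\beta$. Under $H_0$ its $p$-value is exactly uniform for every $m$ and $\sigma$.*

*If $\sigma$ is known, (a) still holds, and a test with the properties in (b) exists without the condition on $\dim W$.*

The constant does not depend on $N$, $\varepsilon$ or $\Sigma$, nor on the number of nuisance means.

### 3.2 Information carried by one individual

Write $P=\mathcal N(0,I)$, $Q=\mathcal N(0,I+\Sigma)$ and $\psi(v)=v-\log(1+v)$. For a set $B$ of individuals, the Kullback–Leibler divergence between the marginals on $B$ is
$$
H(B)=\mathrm{KL}(Q_B\|P_B)=\tfrac12\operatorname{tr}\psi(\Sigma_B),
$$
where $\Sigma_B$ is the principal submatrix.

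For $i\in B$, let $k(i\mid B)=H(B)-H(B\setminus\{i\})$. By the chain rule, this is the expected divergence from $\mathcal N(0,1)$ of the conditional law of $y_i$ given the rest of $B$. Given an ordering of the individuals, write $k_n$ for the increase in $H$ when the $n$th is added to its predecessors.

**Lemma 1 (Orderings).**

*(i) For every ordering, $D_\varepsilon(\Sigma)\le2\sum_n\rho(\sqrt{k_n})$. In particular, $D_\varepsilon(\Sigma)\le\operatorname{tr}\Sigma$.*

*(ii) Order the individuals so that the row norms at a minimizer satisfy $t_1\le\dots\le t_N$. Put $w_n=\min(1,\varepsilon/t_n)$. Then*
$$
\sum_{n\le p}k_n\le\sum_{n\le p}t_n^2\quad\text{for all }p,\qquad \sum_nw_nk_n\le\sum_nw_nt_n^2\le D_\varepsilon(\Sigma).
$$

*(iii) For $c\ge1$, $D_\varepsilon(c\Sigma)\le2c^2D_\varepsilon(\Sigma)$.*

*Proof.* (i) Let $Y$ be the lower triangular Cholesky factor of $I+\Sigma$, with rows $Y_n$, and take $O=I$. Since $\log x\le x-1$,
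$$
\|Y_n-e_n\|^2=\|Y_n\|^2-1-2(Y_{nn}-1)\le\|Y_n\|^2-1-2\log Y_{nn}=2k_n .
$$
This proves the first claim. The second follows from $2\sum_nk_n\le\operatorname{tr}\Sigma$.

(ii) Let $B$ consist of the first $p$ individuals. The corresponding rows of $(I+\Sigma)^{1/2}$ form a matrix with singular values $s_j\ge1$. Evaluating its difference from a contraction on its pairs of singular vectors gives
$$
\sum_{n\le p}t_n^2\ \ge\ \sum_j(s_j-1)^2. \tag{1}
$$
For $s\ge1$ we have $\frac12\psi(s^2-1)\le(s-1)^2$, because both sides vanish at $1$ and $s-1/s\le2(s-1)$. Hence the right side of (1) is at least $H(B)$.

The weights $w_n$ are nonnegative and nonincreasing, so summation by parts gives $\sum w_nk_n\le\sum w_nt_n^2$. Finally, $w_nt_n^2\le\rho(t_n)$.

(iii) Differentiation shows that $\psi(cv)\le c^2\psi(v)$. In the ordering of (ii), the increments $k_n'$ for $c\Sigma$ therefore satisfy $\sum_{n\le p}k_n'\le\sum_{n\le p}(ct_n)^2$. By concavity and summation by parts,
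$$
\sum_n\rho\big(\sqrt{k'_n}\big)\le\sum_n\rho(ct_n)+\sum_n\min\Big(1,\frac{\varepsilon}{ct_n}\Big)(k_n'-c^2t_n^2)\le c^2D_\varepsilon(\Sigma).
$$
Now apply (i) to $c\Sigma$. ∎

### 3.3 A bound on every private test

*Proof of Theorem 1(a).* Let $\phi$ be the rejection probability of the test, and fix $\sigma=1$. Draw $m\sim\mathcal N(0,\tau^2(I-\Pi))$ and put $\phi_\tau(y)=\mathbb E\,\phi(y+m)$. Then $\phi_\tau$ takes values in $[0,1]$, has sensitivity at most $\varepsilon$, and satisfies $\mathbb E_P\phi_\tau\le\alpha$.

Given $b$, the total variation distance between the laws of $m$ and $m+(b-\Pi b)$ tends to zero as $\tau\to\infty$. The power at $\theta=1$ is therefore at most $\mathbb E_Q\phi_\tau+o(1)$. It remains to bound $\mathbb E_Q\phi_\tau-\mathbb E_P\phi_\tau$.

Use the ordering of Lemma 1(ii), and let $p$ be the number of indices with $t_n\le\varepsilon$. Let $R_n$ draw the first $n$ coordinates from $Q$ and the others independently from $P$. By Pinsker's inequality and Lemma 1(ii),
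$$
\mathbb E_{R_p}\phi_\tau-\mathbb E_P\phi_\tau\le\Big(\tfrac12\sum_{n\le p}t_n^2\Big)^{1/2}\le\sqrt D .
$$

Now let $n>p$. After averaging over the later coordinates, $\phi_\tau$ still varies by at most $\varepsilon$ in coordinate $n$. Pinsker's inequality for the conditional law of that coordinate, followed by Jensen's inequality, gives
$$
\mathbb E_{R_n}\phi_\tau-\mathbb E_{R_{n-1}}\phi_\tau\le\varepsilon\sqrt{k_n}\le\tfrac12w_n(t_n^2+k_n).
$$
These terms sum to at most $D$, and $R_N=Q$. ∎

## 4 A New Test Statistic

We first treat known $m$, $\sigma$ and $\theta$, and then remove each of these assumptions. Throughout, $C_0$ denotes an absolute constant that may change from line to line.

### 4.1 Clamping a likelihood ratio

Let $P$ be a product measure, and let $\mathbb E_i$ denote integration over coordinate $i$ under $P$. Let $L=dQ/dP$, and assume that $L$ and all its partial integrals are positive and finite everywhere. This holds for our Gaussian laws. Put $Z_i=\log(L/\mathbb E_iL)$, and let $Q^{(i)}$ have density $\mathbb E_iL$.

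**Lemma 2 (Clamping).** *For any $\lambda_i\ge0$ there is $h>0$ with $\mathbb E_Ph=1$ such that $\log h$ has sensitivity $\lambda_i$ in coordinate $i$, and*
$$
\mathbb E_Q\log\frac Lh\le\sum_i\frac{\mathbb E_QZ_i^4+\mathbb E_{Q^{(i)}}Z_i^4}{8\lambda_i^2},
$$
*with the convention $0/0=0$.*

*Proof.* We start with a positive integrable function $\ell$ of one coordinate. Let $c>0$ be the least solution of
$$
\mathbb E\big[(\ell-e^\lambda c)_+-(c-\ell)_+\big]=0 .
$$
It exists because the left side is continuous and nonincreasing in $c$, is positive at $0$, and tends to $-\infty$. Let $\mathsf C\ell$ be $\ell$ clamped to $[c,e^\lambda c]$. Then $\mathbb E\,\mathsf C\ell=\mathbb E\ell$.

The left side above is nondecreasing in $\ell$, so $c$ is too. Hence $\ell\le\ell'$ implies $\mathsf C\ell\le\mathsf C\ell'$. Also, $\mathsf C(a\ell)=a\,\mathsf C\ell$ for constants $a>0$.

Suppose that $g$ takes values in some interval $[a,e^\lambda a]$ with $a>0$. Then $g/\mathsf C\ell\le a/c$ where $\ell>\mathsf C\ell$, and $g/\mathsf C\ell\ge a/c$ where $\ell<\mathsf C\ell$. It follows that
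$$
\mathbb E\Big[g\,\frac{\ell}{\mathsf C\ell}\Big]-\mathbb Eg\le\frac ac\,\mathbb E[\ell-\mathsf C\ell]=0. \tag{2}
$$

Now set $h_0=L$. Obtain $h_i$ from $h_{i-1}$ by applying $\mathsf C$, with parameter $\lambda_i$, along coordinate $i$. Inductively, $h_i$ is within constant factors of $\mathbb E_1\cdots\mathbb E_iL$, so each step is defined. Let $h$ be the final function. It has mean one.

Step $i$ enforces the sensitivity bound in coordinate $i$. It also preserves the bound in each earlier coordinate $j$. Indeed, two sections that differ only in coordinate $j$ satisfy $\ell\le e^{\lambda_j}\ell'$, and hence $\mathsf C\ell\le e^{\lambda_j}\mathsf C\ell'$.

To bound the cost of step $i$, write $\ell_i=e^{Z_i}$. Let $a_i$ be $\ell_i$ clamped to $[e^{-\lambda_i/2},e^{\lambda_i/2}]$, and put $g_i=a_i\,\mathbb E_iL$. Since $\log x\le x-1$,
$$
\log\frac{h_{i-1}}{h_i}\le\log\frac L{g_i}+\frac{g_ih_{i-1}}{Lh_i}-1 .
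$$
By (2), the $Q$-expectation of the right side is at most
$$
\mathbb E_Q\log\frac L{g_i}+\mathbb E_Pg_i-1=\mathbb E_{Q^{(i)}}\Big[\ell_i\log\frac{\ell_i}{a_i}-\ell_i+a_i\Big].
$$

Put $x=(|Z_i|-\lambda_i/2)_+$, so that $x\le Z_i^2/(2\lambda_i)$. There are three cases for the bracket.

- If $Z_i>\lambda_i/2$, it equals $\ell_i(x-1+e^{-x})\le\ell_ix^2/2$.
- If $Z_i<-\lambda_i/2$, it equals $a_i(1-(1+x)e^{-x})\le x^2/2$.
- Otherwise it is zero.

The bracket is thus at most $(\ell_i+1)Z_i^4/(8\lambda_i^2)$. Summing over $i$ completes the proof. ∎

### 4.2 Sorting individuals into classes

Clamping the whole likelihood ratio at $\lambda_i=\varepsilon$ gives no useful bound when the individuals carry much more than $\varepsilon^2$ information each. Clamping more gently and then rescaling wastes the less informative individuals. We therefore use a different scale for each class of individuals. The following facts, proved in Appendix A, show that little is lost by separating the classes.

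**Lemma 3 (Gaussian information).** *Let $P=\mathcal N(0,I)$ and $Q=\mathcal N(0,I+\Sigma)$, with $\Sigma_{ii}\le1$ for all $i$.*

*(i) If $i\in B\subseteq B'$, then $k(i\mid B)\le k(i\mid B')$.*

*(ii) $\sum_{i\in B}k(i\mid B)\le2H(B)$.*

*(iii) For disjoint $B$ and $B'$, $H(B\cup B')\le4H(B)+4H(B')$.*

*(iv) For $L=dQ_B/dP_B$, both fourth moments of $Z_i$ in Lemma 2 are at most $C_0\,k(i\mid B)^2$.*

**Proposition 1 (Known parameters).** *For each $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ with the following property. Suppose that $\Sigma_{ii}\le1$ for all $i$ and $D_\varepsilon(\Sigma)\ge C_\eta$. Then there are a number $M\ge D_\varepsilon(\Sigma)/256$ and a statistic $T$, with coordinate sensitivities $\mu_i$, such that*
$$
\mu_i\le\varepsilon,\qquad\sum_i\mu_i^2\le2M,\qquad\mathbb E_Pe^T\le1,\qquad\mathbb E_Q(c_\eta M-T)_+\le\eta\,c_\eta M .
$$

*Proof.* **The classes.** Build an ordering from last to first. When the set $B$ remains, remove an individual that maximizes $k(i\mid B)$ and place it last among $B$. Lemma 3(i) gives $k_1\le\dots\le k_N$. Define
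$$
B_0=\{n:\sqrt{k_n}\le\varepsilon\},\qquad B_j=\{n:8^{j-1}\varepsilon<\sqrt{k_n}\le8^j\varepsilon\}\quad(j\ge1).
$$
Each union $B_0\cup\dots\cup B_j$ is an initial segment of the ordering. The greedy choice and Lemma 3(i) therefore give
$$
k(i\mid B_j)\le64^j\varepsilon^2\qquad(i\in B_j). \tag{3}
$$

Put
$$
G_j=H(B_0\cup\dots\cup B_j),\qquad S=\sum_{j\ge0}8^{-j}G_j,\qquad M=\sum_{j\ge0}8^{-j}H(B_j).
$$
For $n\in B_j$ we have $\rho(\sqrt{k_n})\le16\cdot8^{-j}k_n$. Lemma 1(i) then gives $D_\varepsilon(\Sigma)\le32S$.

By Lemma 3(iii), $G_j\le4G_{j-1}+4H(B_j)$, where $G_{-1}=0$. Summing gives $S\le S/2+4M$. Since $S$ is finite, $S\le8M$, and so $M\ge D_\varepsilon(\Sigma)/256$.

**The statistic.** Let $K\ge1$, and let $L_j=dQ_{B_j}/dP_{B_j}$. Apply Lemma 2 to $L_j$ with $\lambda_i=K\sqrt{k(i\mid B_j)}$, and call the result $h_j$. For an empty class take $L_j=h_j=1$. Parts (ii) and (iv) of Lemma 3 give
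$$
\mathbb E_Q\log(L_j/h_j)\le C_0H(B_j)/K^2. \tag{4}
$$
Define
$$
T=\frac1K\sum_j8^{-j}\log h_j .
$$

For $i\in B_j$ the sensitivity is $\mu_i=8^{-j}\sqrt{k(i\mid B_j)}$. This is at most $\varepsilon$ by (3), and $\sum\mu_i^2\le2M$ by Lemma 3(ii). The classes are independent under $P$, and each exponent $8^{-j}/K$ is at most one. Jensen's inequality therefore gives $\mathbb E_Pe^T\le1$.

**The alternative.** Put $X=\sum_j8^{-j}\log L_j$, so that $\mathbb E_QX=M$. For any density $h$ on $B_j$, including $h=1$,
$$
\mathbb E_Q\big(\log(L_j/h)\big)_-\le\mathbb E_Q(h/L_j)=1 .
$$
Together with (4), this gives
$$
\mathbb E_QX_-\le2,\qquad\mathbb E_Q(X-KT)_+\le C_0M/K^2+2 .
$$

The Carbery–Wright inequality [19] states that a nonzero polynomial $X$ of degree at most two in a Gaussian vector satisfies
$$
\Pr\big[|X|\le\delta(\mathbb EX^2)^{1/2}\big]\le C_0\sqrt\delta .
$$
Our $X$ is such a polynomial, and $(\mathbb E_QX^2)^{1/2}\ge M$. Hence $Q(X\le\delta M)\le C_0\sqrt\delta+2/(\delta M)$. Finally,
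$$
(\delta M-KT)_+\le\delta M\,\mathbf 1\{X\le\delta M\}+X_-+(X-KT)_+,
$$
so
$$
\mathbb E_Q(\delta M-KT)_+\le\delta M\Big(C_0\sqrt\delta+\frac{C_0}{\delta K^2}+\frac6{\delta M}\Big).
$$
Choose $\delta$, then $K$, then $C_\eta$, so that each term in parentheses is at most $\eta/3$. Take $c_\eta=\delta/K$. ∎

### 4.3 Removing the nuisance means

Subtracting a fitted mean lets one response affect many residuals. Local contrasts avoid this. The convexity of Definition 2 shows that a well-chosen set of them retains a constant fraction of the effect.

**Lemma 4 (Contrasts).** *Suppose that $V$ has $r$-local contrasts and $\Sigma_{ii}\le1$ for all $i$. For some value of the random matrix $U$, the matrix $\Sigma'=U\Sigma U^\top/(2r)$ satisfies*
$$
\Sigma'_{jj}\le\tfrac12\ \text{ for all }j,\qquad D_\varepsilon(\Sigma')\ge D_\varepsilon(\Sigma)/(16r^7).
$$

*Proof.* Each row of $U$ has $\ell_1$ norm at most $\sqrt r$, which gives the diagonal bound.

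Write $X=\Sigma^{1/2}$, so that $\Pi X=X$. For each $U$, compute $D_\varepsilon(U\Sigma U^\top)$ from the factor $[\,UX,\ I\,]$. Let $[\,O',\ O''\,]$ be a minimizer and let $t_j$ be the resulting row norms. Define
$$
O_U=[\,U^\top O',\ \ U^\top O''U+I-U^\top U\,].
$$
This is a contraction, because
$$
O_UO_U^\top=U^\top(O'O'^\top+O''O''^\top)U+I-U^\top U\preceq I .
$$
Moreover,
$$
[\,U^\top UX,\ I\,]-O_U=U^\top[\,UX-O',\ (I-O'')U\,].
$$
If $i$ lies in the support of row $j$ of $U$, then row $i$ of this matrix has norm $|U_{ji}|t_j\le t_j$. All other rows vanish. Its Huber cost is therefore at most $rD_\varepsilon(U\Sigma U^\top)$.

Now average over $U$. The matrix $\mathbb EO_U$ is a contraction, and $\mathbb E[\,U^\top UX,\ I\,]=[\,X/r,\ I\,]$. Jensen's inequality gives
$$
D_\varepsilon(\Sigma/r^2)\le r\max_UD_\varepsilon(U\Sigma U^\top).
$$
Choose a maximizing $U$ and apply Lemma 1(iii) with $c=r^2$ and with $c=2r$. ∎

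### 4.4 A scale-free statistic

Assume the conditions of Theorem 1(b), with $D$ large enough for Proposition 1 to apply to $\Sigma'$. Fix $U$ from Lemma 4 and put $\eta=\beta/4$. Let $T$, $\mu_j$ and $M$ be given by Proposition 1 for $\Sigma'$.

**Unknown effect size.** A large effect can be reduced to the threshold size by adding noise. Define
$$
T_\omega(u)=\mathbb E\,T\big(\omega u+\sqrt{1-\omega^2}\,z'\big),\qquad T^*(u)=\sup_{0<\omega\le1/\sqrt2}T_\omega(u),
$$
where $z'$ is an independent standard Gaussian vector. Both functions have coordinate sensitivities $\mu_j$.

Two normal laws with common variance at least $1/2$ have total variation distance at most the difference of their means. Hence, for $\omega\le1/\sqrt2$,
$$
|T_\omega(u)-T_\omega(u')|\le\sum_j\mu_j\min(1,\omega|u_j-u'_j|). \tag{5}
$$

The maximal inequality for the Ornstein–Uhlenbeck semigroup [20] states that $\|\sup_\omega|f_\omega|\|_2\le2\|f\|_2$ under the standard Gaussian law, where $f_\omega$ is defined in the same way as $T_\omega$. Apply it to $f=e^{T/2}$. Since $e^{T_\omega/2}\le f_\omega$, we obtain
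$$
\mathbb E\,e^{T^*(Uz)}\le4. \tag{6}
$$

**Unknown error variance.** We use a truncated version of the sum of absolute residuals in [1]:
$$
\mathit{SE}(y)=\inf_{v\in W}\sum_{i=1}^N\min\Big(\frac\kappa{16}|y_i-v_i|,\ 1\Big).
$$
It has sensitivity one and is unchanged when an element of $W$ is added to $y$. Its distribution is therefore the same under both hypotheses. Appendix B proves that it identifies the scale.

**Lemma 5 (Growth of $\mathit{SE}$).** *If $\dim W\le(1-\kappa)N$, there is $c_\kappa>0$, depending only on $\kappa$, such that with probability at least $1-1/N-2^{-N}$,*
$$
|\mathit{SE}(sz)-\mathit{SE}(z)|\ge c_\kappa N\min(|s-1|,1)\qquad\text{for all }s>0 .
$$

**Definition 3 (The $F_*$ statistic).** Let $A=2/(\eta c_\kappa)$, $w=(A/N)\sum_j\mu_j$ and $\bar e=\mathbb E\,\mathit{SE}(z)$. Define
$$
F_*(y)=\inf_{s>0}\Big\{T^*(sUy)+w\,\big|\mathit{SE}(sy)-\bar e\big|\Big\}.
$$

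The statistic searches over rescalings of the data and penalizes those that disagree with the residuals. It is finite because $T$ is bounded.

### 4.5 Reference distribution and $p$-values

> **Algorithm 1** ANOVA_test$(y,\varepsilon,\alpha,\beta)$
>
> 1. From the public design, construct $U$, $T$, $A$, $w$ and $\bar e$.
> 2. Compute $\widehat F=F_*(y)+\mathsf{Lap}(1+A)$.
> 3. Compute $p=\Pr[F_*(z)+\mathsf{Lap}(1+A)\ge\widehat F\,]$, over fresh $z\sim\mathcal N(0,I)$ and fresh noise.
> 4. Return $p$, and reject if $p\le\alpha$.

**Theorem 2 (Privacy and validity).** *Algorithm 1 is $\varepsilon$-differentially private. Under $H_0$ its $p$-value is uniform on $[0,1]$ for every $m\in V$ and $\sigma>0$.*

*Proof.* Changing one response changes at most one coordinate of $Uy$. For each $s$, the expression in Definition 3 thus has sensitivity at most $\varepsilon+w\le(1+A)\varepsilon$. The same bound holds for the infimum. Privacy follows from the Laplace mechanism and post-processing.

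We have $Um=0$ and $m\in W$, and rescaling $y$ only reparametrizes $s$. Hence $F_*(m+\sigma y)=F_*(y)$. Step 3 therefore uses the exact null distribution of $\widehat F$, which is continuous. ∎

### 4.6 Power of the test

*Proof of Theorem 1(b).* By Theorem 2, only the power remains to be proved. By invariance we may take $m=0$ and $\sigma=1$.

Lemma 1(i) gives $N\ge D$. Lemma 4 and Proposition 1 give $M\ge D/(4096r^7)$. Below, $o(1)$ denotes a quantity that tends to zero as $D\to\infty$, at a rate depending only on $\beta$, $r$ and $\kappa$.

Put $\gamma=c_\eta M$ and $\xi=w|\mathit{SE}(z)-\bar e|$. The Efron–Stein inequality gives $\operatorname{Var}\mathit{SE}(z)\le N$, and Cauchy–Schwarz gives $\sum\mu_j\le\sqrt{2NM}$. Hence
$$
\mathbb E\xi\le w\sqrt N\le A\sqrt{2M}.
$$
With probability $1-o(1)$, both $\xi$ and the absolute value of the Laplace noise are therefore less than $\gamma/12$.

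**Under $H_0$.** Taking $s=1$ gives $F_*(z)\le T^*(Uz)+\xi$. By (6), $\Pr[T^*(Uz)\ge\gamma/12]\le4e^{-\gamma/12}$. Thus $\Pr[\widehat F\ge\gamma/4]=o(1)$. Once this is at most $\alpha$, the test rejects whenever $\widehat F\ge\gamma/4$.

**Under $H_A$.** Fix any $\theta\ge1$. Put $u=U(\theta b+z)$ and $\omega=1/(\theta\sqrt{2r})$. The vector $\omega u+\sqrt{1-\omega^2}\,z'$ has law $\mathcal N(0,I+\Sigma')$. Proposition 1 and Jensen's inequality give $\mathbb E(\gamma-T_\omega(u))_+\le\eta\gamma$, and so
$$
\Pr[T_\omega(u)\le\gamma/2]\le2\eta. \tag{7}
$$

Let $\Lambda=\sum_j\mu_j(1+\omega|u_j|)$. Since $\mathbb E(\omega u_j)^2=\Sigma'_{jj}+\omega^2\le1$, we have $\mathbb E\Lambda\le2\sum\mu_j$. By the choice of $A$ and Markov's inequality,
$$
\Pr[\Lambda>wc_\kappa N]\le\eta. \tag{8}
$$

For every $s>0$, (5) gives
$$
T^*(su)\ge T_\omega(u)-\Lambda\min(|s-1|,1).
$$
Since $b\in W$, on the event of Lemma 5 we also have
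$$
w\,\big|\mathit{SE}(s(\theta b+z))-\bar e\big|\ge wc_\kappa N\min(|s-1|,1)-\xi .
$$
Outside the event in (8), adding these inequalities yields $F_*(\theta b+z)\ge T_\omega(u)-\xi$.

By (7), it follows that $\widehat F\ge\gamma/3$ with probability at least $1-3\eta-o(1)$, uniformly in $\theta\ge1$. Since $\eta=\beta/4$, the power is at least $1-\beta$ when $D\ge C(\alpha,\beta,r,\kappa)$.

If $\sigma$ is known, use $T^*(Uy/\sigma)+\mathsf{Lap}(1)$ instead. The conclusion then follows from (6) and (7) alone. ∎

## 5 Other Considerations

### 5.1 The smallest detectable effect

Theorem 1 determines the detectable effect size up to a constant factor.

**Corollary 1.** *Let $\alpha+\beta<1$ and $\Sigma\ne0$. Suppose that $V$ has $r$-local contrasts and $\dim W\le(1-\kappa)N$. Define $\theta_0$ by $D_\varepsilon(\theta_0^2\Sigma)=1$. There are constants $c,C>0$, depending only on $\alpha,\beta,r,\kappa$, such that:*

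- *For $\theta\le c\theta_0$, no $\varepsilon$-differentially private level-$\alpha$ test has power $1-\beta$ at $\theta$ for all $m$ and $\sigma$.*
- *If $(C\theta_0)^2\max_i\Sigma_{ii}\le1$, a single such test has power $1-\beta$ for all $m$, $\sigma$ and $\theta\ge C\theta_0$.*

*Proof.* Compute $D_\varepsilon(\theta^2\Sigma)$ from the factor $[\,\theta\Sigma^{1/2},\ I\,]$. The objective is jointly convex in $(\theta,O)$, so the minimum is convex in $\theta$. It vanishes at zero and is positive for $\theta>0$ by (1). Hence $\theta_0$ exists and $D_\varepsilon(\theta^2\Sigma)/\theta$ is nondecreasing.

For $c\le1\le C$, the value is therefore at most $c$ when $\theta\le c\theta_0$, and at least $C$ when $\theta=C\theta_0$. Apply Theorem 1. ∎

### 5.2 Balanced designs

Call a design *balanced* if the permutations of individuals that preserve $\Sigma$ act transitively. This includes the usual completely crossed and nested layouts with equal replication, with any number of factors and interactions.

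**Corollary 2.** *For a balanced design in which $\Sigma$ has eigenvalues $v_j$,*
$$
D_\varepsilon(\Sigma)=N\rho\big(\sqrt{\Delta/N}\big)\asymp\min\big(\Delta,\ \varepsilon\sqrt{N\Delta}\big),\qquad\Delta=\sum_j\big(\sqrt{1+v_j}-1\big)^2 .
$$

*Proof.* Conjugating $O$ by a symmetry of $\Sigma$ permutes the row norms in Definition 2. By convexity we may average a minimizer over these symmetries, which makes all row norms equal. By (1), their squares sum to at least $\Delta$. The choice $O=I$ attains this bound and has equal row norms. ∎

Under the conditions of Theorem 1(b), private detection in a balanced design thus requires $\Delta$ of order $1+1/(N\varepsilon^2)$.

Suppose further that $\Sigma$ is a multiple of a rank-$d$ projection, with diagonal entries $\tau^2\le1$. Then $\Delta\asymp\min(N\tau^2,N^2\tau^4/d)$. The necessary and sufficient sample size is of order
$$
\frac{\sqrt d}{\tau^2}+\frac{d^{1/3}}{\tau^{4/3}\varepsilon^{2/3}}+\frac1{\tau\varepsilon}.
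$$
The same expression appears, up to polylogarithmic factors, in the different models of [9, 11].

Without balance, the eigenvalues are not enough. Take $V=\{0\}$ and $\Sigma=v\,aa^\top$, where the unit vector $a$ is constant on $n$ individuals and zero elsewhere. The public problem does not depend on $n$. Individuals outside the support contribute nothing to Definition 2, so $D_\varepsilon\asymp\min(\Delta,\varepsilon\sqrt{n\Delta})$, which does depend on $n$.

### 5.3 The exponent

Swanberg et al. [1] compared exponents experimentally and found that 1 performed best. Definition 2 gives a counterpart that concerns all private tests.

For large $\varepsilon$, $D_\varepsilon$ is a minimum sum of squared row norms. As $\varepsilon\to0$, $D_\varepsilon/(2\varepsilon)$ tends to the minimum sum of the row norms themselves. Between these limits, exponent 2 applies to individuals whose row norm is below $\varepsilon$, and exponent 1 applies to the rest. This identifies the right measure of effect size. It does not show that the particular statistic of [1] is optimal.

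### 5.4 Limitations

Our test protects the responses and treats the design as public, whereas [1] also protects group membership. Its power is averaged over Gaussian effects and is not a guarantee for every fixed effect vector. Theorem 1(b) does not cover arbitrary nuisance covariates, and we have not optimized its constant.

Finally, $D_\varepsilon$ is the value of a convex program, but evaluating $F_*$ involves nested integrals and a nonconvex minimization. We do not know whether a polynomial-time test attains the same threshold in all the designs covered here.

## A Appendix: Gaussian information inequalities

*Proof of Lemma 3.* We use the elementary bounds
$$
\frac{v^2}{2(1+v)}\le\psi(v)\le\frac{v^2}{1+v}\qquad(v\ge0). \tag{9}
$$
The first follows by differentiation, and the second from $\log(1+v)\ge v/(1+v)$.

Under $Q$, the conditional law of $y_i$ given the rest of $B$ is $\mathcal N(m_i,1+v_i)$. Here $v_i\ge0$ is a constant, and $m_i$ is a centered normal variable of variance $s_i^2$, with $s_i^2+v_i=\Sigma_{ii}\le1$. Therefore
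$$
2k(i\mid B)=s_i^2+\psi(v_i)=\Sigma_{ii}-\log(1+v_i). \tag{10}
$$

(i) Enlarging $B$ cannot increase the conditional variance $1+v_i$. The claim follows from (10).

(ii) Let $L=dQ_B/dP_B$. Then
$$
\partial_i\log L=m_i+\frac{v_i}{1+v_i}(y_i-m_i).
$$
Its second moment under $Q$ is $s_i^2+v_i^2/(1+v_i)$, which is at least $2k(i\mid B)$ by (9) and (10). Also, $\nabla\log L=(I-(I+\Sigma_B)^{-1})y_B$. Summing over $i$ and using (9) again,
$$
2\sum_{i\in B}k(i\mid B)\le\operatorname{tr}\big(\Sigma_B^2(I+\Sigma_B)^{-1}\big)\le2\operatorname{tr}\psi(\Sigma_B)=4H(B).
$$

(iii) Positive semidefiniteness gives $\Sigma_{B\cup B'}\preceq2(\Sigma_B\oplus\Sigma_{B'})$. The function $\psi$ is increasing and $\psi(2v)\le4\psi(v)$. Comparing eigenvalues proves the claim.

(iv) The conditional log likelihood ratio is
$$
Z_i=\frac{v_iy_i^2+2m_iy_i-m_i^2}{2(1+v_i)}-\frac12\log(1+v_i).
$$
Thus $|Z_i|\le\frac12v_i(y_i^2+1)+|m_iy_i|+\frac12m_i^2$. Under both $Q$ and $Q^{(i)}$, the variable $y_i$ is centered normal with variance at most 2, and $m_i$ is centered normal with variance $s_i^2\le1$. Hölder's inequality gives $\|Z_i\|_4\le C_0(s_i+v_i)$ under either law. By (9) and (10), $k(i\mid B)\ge s_i^2/2+v_i^2/8$, which completes the proof. ∎

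## B Appendix: Growth of the residual statistic

*Proof of Lemma 5.* Since $W$ is a subspace,
$$
f(s):=\mathit{SE}(sz)=\inf_{v\in W}\sum_i\min\Big(\frac{\kappa s}{16}|z_i-v_i|,\ 1\Big).
$$
This is an infimum of concave nondecreasing functions of $s$, so it is concave and nondecreasing.

By Chebyshev's inequality, $\sum|z_i|\le2N$ with probability at least $1-1/N$. On this event, taking $v=0$ gives $f(2)\le\kappa N/4$.

Let $s_1>2$ and put $x=256/(\kappa s_1)^2$. Suppose that $f(s_1)<\kappa N/2$. Then there are $v\in W$ and a set $J$ of more than $(1-\kappa/2)N$ indices on which $(z_i-v_i)^2\le x$. The squared distance from $z_J$ to the restriction of $W$ to $J$ is then at most $xN$.

For a fixed $J$ of this size, that squared distance is chi-squared with at least $\kappa N/2$ degrees of freedom. Markov's inequality applied to $e^{-\chi^2/x}$ bounds the probability by
$$
e^N(1+2/x)^{-\kappa N/4}.
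$$
Choose $s_1=s_1(\kappa)$ so that this is at most $4^{-N}$. A union bound over $J$ gives $f(s_1)\ge\kappa N/2$ with probability at least $1-2^{-N}$.

On both events, $f(s_1)-f(2)\ge\kappa N/4$. By concavity, every chord of $f$ within $(0,2]$ has slope at least $\kappa N/(4s_1)$. For $s>2$, monotonicity gives $f(s)-f(1)\ge f(2)-f(1)$. The lemma follows with $c_\kappa=\kappa/(4s_1)$. ∎
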